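\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Gaussian Mixtures on Curved Ridges]{A Water-Filling Law for Gaussian Mixture Variational Inference on Curved Ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Underdetermined inverse problems with noise level $\eps$ have posteriors that concentrate on an $n$-dimensional manifold, or ridge. We determine the small-noise limit of their best variational approximation by $K$ Gaussians with free weights, means and covariances. The answer involves an affine-invariant curvature measure on the ridge, and the density $q$ of the limiting posterior with respect to it. When $K\eps^{n/2}$ has a positive finite limit and the ridge is curved in every direction, the minimal Kullback--Leibler divergence converges to the value of a concave allocation problem. The optimal mixtures then fill a superlevel set of $q$ and give no mass to the rest of the posterior. When $K\eps^{n/2}\to0$ on a compact ridge, we compute the divergence up to $o(1)$ and show that optimal mixtures collapse onto the maximizers of $q$, even if $K\to\infty$. The divergence tends to zero exactly when $K\eps^{n/2}\to\infty$. We work out the consequences for the ring and Rosenbrock benchmarks.
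\end{abstract}

\maketitle

\section{Introduction}
A Bayesian inverse problem with more unknowns than observations leads to a posterior
\begin{equation}\label{eq:post}
\pi_\eps(\theta)\propto\exp\Bigl(-\frac{|F(\theta)|^2}{2\eps^2}-V(\theta)\Bigr),\qquad F:\R^{n+r}\to\R^r,
\end{equation}
where $F$ is the data misfit and $e^{-V}$ is the prior. For small $\eps$ its mass lies near the ridge $M=F^{-1}(0)$. Gaussian mixture variational inference aims to attain
\begin{equation}\label{eq:error}
\cE_\eps(K)=\inf\Bigl\{\KL[\rho\Vert\pi_\eps]:\ \rho=\sum_{k=1}^Kw_k\,\N(m_k,\Sigma_k),\ w_k\ge0,\ \sum_{k=1}^Kw_k=1\Bigr\}.
\end{equation}

Che, Chen, Huang, Mao and Wang \cite{che} give a stable integrator for this minimization and prove that it is affine invariant. Their convergence theory concerns targets that belong to the variational family. Two of their test problems, a ring and a Rosenbrock density, have the form \eqref{eq:post} instead, and they plot where forty components settle along the ridge. This raises a question. \emph{Where along a curved ridge does the optimal mixture put its components, and which part of the posterior does it leave out?} Affine invariance restricts the answer, since it rules out any law based on arc length or Euclidean curvature alone.

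A Gaussian of thickness $\eps$ can follow a curved ridge for a distance of about $\sqrt\eps$, so the natural scale of $K$ is $\eps^{-n/2}$. At that scale neighboring components overlap, and their interaction affects the leading term of \eqref{eq:error}. Our aim is to find this term and the limits of the optimal mixtures.

\subsection{Contributions}
We introduce a curvature measure $\alpha$ on $M$ and write $q$ for the density of $\lim\pi_\eps$ with respect to $\alpha$.
\begin{enumerate}
\item For $K\eps^{n/2}\to\kappa\in(0,\infty)$ and ridges curved in every direction, we identify the limit of $\cE_\eps(K)$, of the optimal mixtures, and of the empirical measures of their means. The mixtures fill $\{q>\lambda\}$ and abandon $\{q<\lambda\}$, for a water level $\lambda>0$ (Theorem~\ref{thm:water}).
\item For $K\eps^{n/2}\to0$ and compact ridges of any shape, we obtain $\cE_\eps(K)$ with its explicit additive constant. Optimal mixtures collapse onto the maximizers of $q$, which need not be near the posterior mode (Theorem~\ref{thm:collapse}).
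\item We show that $\cE_\eps(K)\to0$ if and only if $K\eps^{n/2}\to\infty$, provided $\alpha\ne0$ (Theorem~\ref{thm:consistent}). On compact elliptic curves and hypersurfaces, the components become equidistributed with respect to $\alpha$ along almost all small water levels, whatever the prior (Corollary~\ref{cor:equi}).
\end{enumerate}

\subsection{Preliminaries and literature review}
\subsubsection{Accuracy of Gaussian mixtures}
Jaakkola and Jordan \cite{jj} observed that $K$ components improve the evidence lower bound by at most $\log K$. Theorem~\ref{thm:collapse} shows that this is attained on ridges. Huix et al.\ \cite{huix} prove the upper bound $O(\log K/K)$ in reverse KL divergence for fixed-variance mixtures, when the target is a Gaussian convolution. Ma, Wu and Yang \cite{mwy} obtain upper and lower bounds for location mixtures, and name lower bounds for general location--scale mixtures as an outstanding challenge. Single Gaussians are analyzed for regular posteriors in \cite{kr}, and mean-field families for singular ones in \cite{bpp}.

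That curved supports are costly for Gaussian kernels motivates \cite{mld}. Constructions with anisotropic Gaussians give upper bounds for densities near a manifold \cite{brr} and for $N$-term approximation in $L^2(\R^2)$ \cite{ehr}. We know of no earlier work that identifies the limit of \eqref{eq:error} or of its minimizers on a curved ridge.

\subsubsection{Quantization and curvature}
Passing from a cell problem to an allocation problem is the strategy behind Zador's theorem in quantization \cite{gl} and the asymptotics of best approximating polytopes \cite{schneider,gruber}. The closest analogue of Theorem~\ref{thm:water} is the unbalanced quantization theorem of Bourne, Schmitzer and Wirth \cite{bsw}, where regions of low density can also be neglected entirely. In those problems each point is served by its nearest site. Here all components interact through the entropy, and each has a free shape. Our curvature measure is defined by minimizing over $\mathrm{SL}_n$, as in Gressman's construction of affine measures \cite{gressman}. The minimum is a symmetric version of Gurvits's operator capacity \cite{gurvits,ggow}.

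\subsection{Organization}
Section~\ref{sec:setting} defines the curvature measure and the cell problem. Section~\ref{sec:laws} states the limit laws, Section~\ref{sec:models} applies them, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Gaussian mixtures on a ridge}\label{sec:setting}
\subsection{Ridge posteriors}
Let $n,r\ge1$ and $d=n+r$, and let $\phi$ be the standard Gaussian density on $\R^r$. Put $g_\eps=\eps^{-r}\phi(F/\eps)e^{-V}$ and $Z_\eps=\int g_\eps$, so that $\pi_\eps=g_\eps/Z_\eps$. We write $\dd x$ for surface measure on $M$, $|O|$ for the area of $O$, and $C$ for positive constants. The following is assumed throughout.

\begin{assumption}\label{ass}\
\begin{enumerate}
\item $F$ is $C^2$, $V$ is continuous and bounded below, and $F,DF,D^2F,V$ grow at most polynomially. Moreover, $V(\theta)+|F(\theta)|^2\ge|\theta|/C-C$.
\item $M$ is nonempty and contains no straight line, and $DF$ has rank $r$ on $M$.
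\item $Z_\eps\to\int_Mp\,\dd x=1$, where $p=e^{-V}/\sqrt{\det(DF\,DF^T)}$.
\end{enumerate}
\end{assumption}

By the coarea formula, $\pi_\eps$ converges weakly to $\mu=p\,\dd x$ (cf.\ \cite{hwang}), and the law of $F/\eps$ under $\pi_\eps$ converges to $\N(0,I_r)$. We call the ridge \emph{confining} if $\liminf_{|\theta|\to\infty}|F(\theta)|>0$. Then $M$ is compact, and (3) holds automatically once a constant is added to $V$.

\subsection{The curvature measure}
For $x\in M$, let the columns of $U_x$ be an orthonormal basis of $\ker DF(x)$, chosen locally continuously. Set $Q_x(u,u')=D^2F(x)(U_xu,U_xu')$. Any symmetric bilinear map $Q:\R^n\times\R^n\to\R^r$ is a tuple of symmetric matrices $Q^1,\dots,Q^r$, and we define
\begin{equation}\label{eq:a}
\mathsf m(Q)=\inf_{S\succ0,\ \det S=1}\frac1n\sum_{i=1}^r\tr(Q^iSQ^iS),\qquad a(Q)=\Bigl(\frac{\mathsf m(Q)}{4\pi^2e}\Bigr)^{n/4}.
\end{equation}
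The curvature measure and the relative density are
\[
\alpha=a(Q_x)\,\dd x,\qquad q(x)=p(x)/a(Q_x)\in(0,\infty].
\]
With $Q\circ G=Q(G\cdot,G\cdot)$, we have $a(Q\circ G)=|\det G|\,a(Q)$. Hence $\alpha$ and $q$ are invariant under affine changes of $\theta$. If $n=1$, then $\mathsf m(Q)=|Q|^2$. If $r=1$, then $\mathsf m(Q)=|\det Q|^{2/n}$ by the arithmetic--geometric mean inequality, so
\[
\alpha=(4\pi^2e)^{-n/4}\,|\nabla F|^{n/2}\,|\mathcal K|^{1/2}\,\dd x,
\]
where $\mathcal K$ is the Gauss curvature.

We call $Q$ \emph{elliptic} if $Q(u,u)\ne0$ for all $u\ne0$, and we call the ridge elliptic if every $Q_x$ is. Examples are curves with nonvanishing curvature, positively curved hypersurfaces, and submanifolds of a sphere. For elliptic $Q$ the sum in \eqref{eq:a} is at least $\|S\|^2/C$, so $a(Q)>0$.

\subsection{The cell problem}
A \emph{mixture} is a finite, possibly empty, sum $\rho=\sum_kw_k\N_k$ of nondegenerate Gaussian densities with $w_k>0$. It has $\#\rho$ terms and mass $|\rho|$, which need not be $1$. For a positive function $g$, put
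\[
\J_g(\rho)=\int\rho\,\Bigl(1-\log\frac\rho g\Bigr).
\]
Write $\J_\eps$ for $\J_{g_\eps}$. Maximizing over the mass gives
\begin{equation}\label{eq:sup}
Z_\eps\,e^{-\cE_\eps(K)}=\sup_{\#\rho\le K}\J_\eps(\rho).
\end{equation}
Thus $e^{-\cE_\eps(K)}$ is the fraction of the evidence that $K$ Gaussians can capture.

After rescaling near a point of $M$, the target becomes
\[
g_Q(u,y)=\phi\bigl(y+\tfrac12Q(u,u)\bigr),\qquad(u,y)\in\R^n\times\R^r.
\]
It is invariant under the volume-preserving affine maps $T_s(u,y)=(u+s,\,y-Q(s,u)-\frac12Q(s,s))$. Write $\J_Q$ for $\J_{g_Q}$. For a convex body $B\subset\R^n$ and a price $\lambda>0$ per component, define
\begin{gather*}
\cP_Q(\lambda,B)=\sup\bigl\{\J_Q(\sigma)-\lambda\#\sigma:\ \text{the $u$-means of the terms of $\sigma$ lie in }B\bigr\},\\
P_Q(\lambda)=\lim_{L\to\infty}\frac{\cP_Q(\lambda,LB)}{|LB|},\qquad\psi_Q(c)=\inf_{\lambda>0}\bigl(P_Q(\lambda)+\lambda c\bigr)\quad(c\ge0).
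\end{gather*}
The number $\psi_Q(c)$ plays the role of the evidence captured per unit area by $c$ components per unit area. The next lemma is proved in Appendix~\ref{app:cell}.

\begin{lemma}\label{lem:cell}
Let $Q$ be elliptic.
\begin{enumerate}
\item The limit $P_Q(\lambda)\in[0,1]$ exists and does not depend on $B$.
\item The function $\psi_Q$ is concave and nondecreasing, with $\psi_Q(0)=0$ and $\psi_Q'(0)=1/a(Q)$. For every $k\ge1$ we have $1-C_kc^{-k}\le\psi_Q(c)\le1$, with $C_k$ uniform over bounded sets of $Q$.
\item If $n=1$ or $r=1$, then $\psi_Q(c)=\psi(c/a(Q))$ for a function $\psi$ depending only on $(n,r)$.
\end{enumerate}
\end{lemma}

\section{Limit laws}\label{sec:laws}
All limits are taken as $\eps\to0$, with integers $K_\eps\ge1$. Mixtures $\rho_\eps$ of mass one with $\#\rho_\eps\le K_\eps$ are called \emph{asymptotically optimal} if $\KL[\rho_\eps\Vert\pi_\eps]-\cE_\eps(K_\eps)\to0$. The results of this section are proved in Appendix~\ref{app:laws}.

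\subsection{Water-filling}
For an elliptic ridge, write $\psi_x=\psi_{Q_x}$ and $P_x=P_{Q_x}$, and consider the concave problem
\begin{equation}\label{eq:Psi}
\Psi(\kappa)=\sup\Bigl\{\int_M\psi_x(c(x))\,\mu(\dd x):\ c\ge0,\ \int_Mc\,\dd x\le\kappa\Bigr\}.
\end{equation}
A \emph{water level} for $\kappa$ is a supergradient of $\Psi$ at $\kappa$.

\begin{theorem}\label{thm:water}
Let the ridge be elliptic and let $K_\eps\eps^{n/2}\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item We have $\cE_\eps(K_\eps)\to-\log\Psi(\kappa)\in(0,\infty)$.
\item Every asymptotically optimal sequence $\rho_\eps$, with means $m_k$, has a subsequence along which
\[
\eps^{n/2}\sum_k\delta_{m_k}\to c\,\dd x,\qquad\rho_\eps\to\frac{\psi_x(c(x))}{\Psi(\kappa)}\,\mu(\dd x)
\]
weakly. Here $c$ attains \eqref{eq:Psi} and $\int c\,\dd x=\kappa$.
\item Every water level $\lambda$ for $\kappa$ is positive, and $c(x)$ maximizes $p(x)\psi_x(c)-\lambda c$ over $c\ge0$ for almost every $x$. In particular, both limit densities are positive almost everywhere on $\{q>\lambda\}$ and vanish almost everywhere on $\{q<\lambda\}$.
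\end{enumerate}
\end{theorem}

\begin{remark}
The truncation in (3) belongs to the global optimum, so better optimization does not remove it. The family of possible supports is explicit: it consists of superlevel sets of $q$. The cell function enters only through the value of $\lambda$ and the profile above that level.
\end{remark}

\subsection{Collapse}
With fewer components the cell function disappears from the answer, and ellipticity is not needed.

\begin{theorem}\label{thm:collapse}
Let the ridge be confining, let $q_\star=\max_Mq\in(0,\infty]$, and let $K_\eps\eps^{n/2}\to0$. Then
\[
\cE_\eps(K_\eps)-\frac n2\log\frac1\eps+\log K_\eps\longrightarrow-\log q_\star.
\]
Every asymptotically optimal sequence is tight, and its weak limit points are supported on $\{q=q_\star\}$.
\end{theorem}

\begin{remark}
If $q$ has a unique maximizer, the optimal mixture converges to a point mass. This happens even when $K_\eps\to\infty$, and although $\mu$ charges all of $M$. On a closed plane curve with an inflection point, all the mass goes to the points of zero curvature, however unlikely they are under the prior.
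\end{remark}

\subsection{Consistency and equidistribution}
The next result needs neither compactness nor ellipticity.

\begin{theorem}\label{thm:consistent}
If $K_\eps\eps^{n/2}\to\infty$, then $\cE_\eps(K_\eps)\to0$. If $\alpha\ne0$ and $K_\eps\eps^{n/2}$ is bounded, then $\liminf\cE_\eps(K_\eps)>0$.
\end{theorem}

On a compact elliptic ridge, Lemma~\ref{lem:cell}(2) shows that $1-\Psi(\kappa)$ decays faster than every power of $\kappa$. This fast decay affects where the components go. In quadratic quantization the optimal point density is proportional to $p^{n/(n+2)}$ \cite{gl}. Here the dependence on $p$ is lost.

\begin{corollary}\label{cor:equi}
Let the ridge be compact and elliptic, with $n=1$ or $r=1$. There is a set $\mathcal T\subset(0,\infty)$ of asymptotic density one such that the densities $c$ of Theorem~\ref{thm:water} with water level $\lambda$ satisfy
\[
\Bigl\|\frac{c(x)}{\kappa\,a(Q_x)}-\frac1{\alpha(M)}\Bigr\|_{L^\infty(M)}\to0\qquad\text{as $\log(1/\lambda)\to\infty$ in $\mathcal T$.}
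\]
\end{corollary}

\section{Model problems}\label{sec:models}
We return to Cases B and C of \cite{che}, treating their noise level as a parameter. The conditionally Gaussian coordinates appended there to raise the dimension leave $\cE_\eps(K)$ unchanged. Indeed, marginalizing cannot increase the divergence, while appending the same conditional law to each component preserves both the divergence and Gaussianity.

\subsection{The ring}
Here $F=|\theta|^2-1$ and $V$ is constant. Then $Q_x=2$, $\alpha(M)=2\sqrt\pi\,e^{-1/4}$ and $q=1/\alpha(M)$. For $K=o(\eps^{-1/2})$, Theorem~\ref{thm:collapse} gives
\[
\cE_\eps(K)=\log\frac{2\sqrt\pi\,e^{-1/4}}{K\sqrt\eps}+o(1).
\]
For $K\sqrt\eps\to\kappa$, Theorem~\ref{thm:water} and Jensen's inequality give the limit $-\log\psi(\kappa/\alpha(M))$. At the value $\eps=0.3$ used in \cite{che}, the natural unit $\alpha(M)/\sqrt\eps$ is about $5$. Their choice $K=40$ is about eight such units.

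\subsection{The Rosenbrock density}
Here $F=\theta_2-\theta_1^2$ and $V=(\theta_1-1)^2/20+\mathrm{const}$, and \cite{che} uses $\eps^2=1/10$. Assumption~\ref{ass} holds because $Z_\eps$ is constant. In the coordinate $\theta_1$ we have $\mu=\N(1,10)$ and $\alpha=(\pi^2e)^{-1/4}\dd\theta_1$. So the sharply bent tip of the parabola has the same curvature density as its nearly straight arms.

By Theorem~\ref{thm:water}, for every finite $\kappa$ the limiting law of $\theta_1$ is supported on a \emph{bounded interval} centered at $1$. Its density with respect to $\mu$ is nonincreasing in $|\theta_1-1|$, by Theorem~\ref{thm:water}(3) and Lemma~\ref{lem:cell}(3). Its variance is therefore strictly below the true value $10$.

\section{Conclusions}\label{sec:concl}
The best Gaussian mixture approximation of a ridge posterior is organized by one affine-invariant function $q$. Few components gather at its maximizers, and a critical number fills one of its superlevel sets.

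Several questions remain open. We have no closed form for $\psi_Q$, and we do not know whether it is strictly concave, which would make the limit in Theorem~\ref{thm:water} unique. That theorem does not cover saddle-shaped ridges, on which efficient components can be arbitrarily long and thin. Finally, our results describe global minimizers. They bound what any run of the scheme in \cite{che} can achieve, but do not show that the scheme attains the bound.

\appendix
\section{Estimates for Gaussian Components}\label{app:basic}

\subsection{The functional}
For a probability density $\rho$, let $z_g(\rho)=\exp\int\rho\log(g/\rho)$. We abbreviate this to $z_\eps$ or $z_Q$, and note that $z_\eps(\rho)=Z_\eps e^{-\KL[\rho\Vert\pi_\eps]}$. For $t>0$,
\begin{equation}\label{eq:mass}
\J_g(t\rho)=t\Bigl(1+\log\frac{z_g(\rho)}t\Bigr)\le\min\Bigl\{z_g(\rho),\,2\sqrt{t\,z_g(\rho)}\Bigr\},
\end{equation}
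and the left side equals $z_g(\rho)$ at $t=z_g(\rho)$. This proves \eqref{eq:sup}.

Suppose that $\rho=\int\rho_s\,\omega(\dd s)$ for a positive measure $\omega$, with $0\le\rho_s\le\rho$. Since $\log\rho\ge\log\rho_s$,
\begin{equation}\label{eq:average}
\J_g(\rho)\le\int\J_g(\rho_s)\,\omega(\dd s).
\end{equation}
In particular, $\J_g$ is subadditive. In the other direction, split the terms of $\rho$ into groups $\rho_i$. Using $\log(1+t)\le\sqrt t$ and the formula for $\int\sqrt{\N_k\N_l}$, we get
\begin{equation}\label{eq:overlap}
\sum_i\J_g(\rho_i)-\J_g(\rho)=\sum_i\int\rho_i\log\frac\rho{\rho_i}\le\sum_{k,l}\sqrt{w_kw_l}\;e^{-|m_k-m_l|^2/(8\ell)}.
\end{equation}
The last sum is over terms in different groups, and $\ell$ bounds the norms of the covariances. One may use the means and covariances of a fixed marginal instead, since marginalizing increases $\int\sqrt{\N_k\N_l}$.

By subadditivity, deleting a term with $\J_g(w\N)\le\lambda$ does not decrease $\J_g(\rho)-\lambda\#\rho$. We call this \emph{pruning}. By \eqref{eq:mass}, a surviving term has $z_g(\N)>\lambda$ and $w<e\,z_g(\N)$.

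\subsection{A sharp bound for one Gaussian}
Continuity of operator capacity is known \cite{ggow}. We include a proof for $a$, using an idea from matrix scaling \cite{lsw}.

\begin{lemma}\label{lem:a}
The function $a$ is continuous. Moreover, let $D\in\R^{r\times d}$ have rank $r$, let $H:\R^d\times\R^d\to\R^r$ be symmetric bilinear, and let $\Sigma\succ0$. With $\beta_1=\tr(D\Sigma D^T)$ and $\beta_2=\sum_i\tr(H^i\Sigma H^i\Sigma)$,
\begin{equation}\label{eq:algebra}
a(H|_{\ker D})\sqrt{\det\Sigma\,\det(DD^T)}\le\Bigl(\frac{\beta_1}r\Bigr)^{r/2}\Bigl(\frac{\beta_2}{4\pi^2en}\Bigr)^{n/4}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. Continuity.} As an infimum of continuous functions, $\mathsf m$ is upper semicontinuous. Fix $Q$ and $\delta>0$, and put $m=\mathsf m(Q)$. By Ekeland's variational principle on the complete manifold $\{S\succ0,\det S=1\}$ with its affine-invariant metric, \eqref{eq:a} has a minimizing sequence whose gradients tend to zero. So there is $G\in\mathrm{SL}_n$ such that $R=Q\circ G$ satisfies $\|\sum_i(R^i)^2-mI\|<\delta$. The same inequality holds for $R=Q'\circ G$ when $Q'$ is near $Q$.

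Let $S$ have determinant one and eigenpairs $(s_j,e_j)$. Then $\sum_i\tr(R^iSR^iS)=\sum_{j,k}B_{jk}s_js_k$ with $B_{jk}=|R(e_j,e_k)|^2$. All row and column sums of $B$ are within $\delta$ of $m$. Subtract positive multiples of permutation matrices, keeping the entries nonnegative, until the support contains no permutation. Let $t$ be the sum of the multiples. By Hall's theorem, some $k$ rows of the remainder are supported in $k-1$ columns. Hence $k(m-t-\delta)\le(k-1)(m-t+\delta)$, and so $t\ge m-2n\delta$. Each permutation $\varsigma$ has $\sum_js_js_{\varsigma(j)}\ge n$. Therefore $\mathsf m(Q')\ge m-2n\delta$.

\textbf{Step 2. The inequality.} The Schur complement $S=\Sigma-\Sigma D^T(D\Sigma D^T)^{-1}D\Sigma$ has range $\ker D$, and $0\preceq S\preceq\Sigma$. Its determinant $\Delta$ on $\ker D$ satisfies
\[
\det\Sigma\,\det(DD^T)=\Delta\det(D\Sigma D^T)\le\Delta\,(\beta_1/r)^r.
\]
Also $\beta_2\ge\sum_i\tr(H^iSH^iS)\ge n\,\mathsf m(H|_{\ker D})\Delta^{2/n}$. These two bounds give \eqref{eq:algebra}.
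\end{proof}

Now let $\N=\N(m,\Sigma)$, $D=\E_\N DF$ and $H=\E_\N D^2F$. Bessel's inequality for the Hermite polynomials of degree at most two reads
\begin{equation}\label{eq:bessel}
\E_\N|F|^2\ge|\E_\N F|^2+\beta_1+\tfrac12\beta_2,
\end{equation}
with equality when $F$ is quadratic. By definition,
\begin{equation}\label{eq:z}
z_\eps(\N)=(2\pi e)^{d/2}(2\pi\eps^2)^{-r/2}\sqrt{\det\Sigma}\,\exp\Bigl(-\frac{\E_\N|F|^2}{2\eps^2}-\E_\N V\Bigr).
\end{equation}
If $D$ has rank $r$, insert \eqref{eq:algebra} and \eqref{eq:bessel} and maximize over $\beta_1,\beta_2$. The maximum is at $\beta_1=r\eps^2$, $\beta_2=n\eps^2$, and it gives
\begin{equation}\label{eq:one}
z_\eps(\N)\;a(H|_{\ker D})\sqrt{\det(DD^T)}\le\eps^{n/2}e^{-\E_\N V}.
\end{equation}

The same computation applies to $g_Q$, with $\eps=1$ and $V=0$. Using $T_s$ we may take the $u$-mean to be zero, and then $D=[0,I]$. The Gaussian $\N(0,S)\otimes\N(-\frac12\tr(QS),I)$ has $z_Q=(2\pi e)^{n/2}\sqrt{\det S}\exp(-\frac14\sum_i\tr(Q^iSQ^iS))$. Optimizing over $S$ shows that the bound is sharp:
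\begin{equation}\label{eq:modelone}
\sup_\N z_Q(\N)=1/a(Q).
\end{equation}

\subsection{Charts and heavy components}
For $x\in M$ define $A_{x,\eps}(u,y)=x+\sqrt\eps\,U_xu+\eps\,DF(x)^+y$, where $+$ denotes the pseudoinverse. The \emph{transplant} of a mixture $\sigma$ to $x$ is $\sigma^x=\eps^{n/2}p(x)(A_{x,\eps})_\#\sigma$. A change of variables gives
\[
\J_\eps(\sigma^x)=\eps^{n/2}p(x)\J_{\tilde g}(\sigma),\qquad\tilde g=\phi(F\circ A_{x,\eps}/\eps)\,e^{V(x)-V\circ A_{x,\eps}}.
\]
By Taylor's formula, $\log(\tilde g/g_{Q_x})\to0$ locally uniformly, with a polynomial majorant. Hence
\begin{equation}\label{eq:transplant}
\J_\eps(\sigma^x)=\eps^{n/2}p(x)\bigl(\J_{Q_x}(\sigma)+o(1)|\sigma|\bigr).
\end{equation}
This is uniform when $x$ ranges over a compact set and the Gaussians of $\sigma$ over a \emph{compact family}, meaning a compact set of means and positive definite covariances.

Call $\N$ \emph{$\lambda$-heavy} if $z_\eps(\N)\ge\lambda\eps^{n/2}$. The next lemma is stated for sequences. By passing to subsequences, its conclusions are uniform over heavy Gaussians whose means lie in a compact set.

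\begin{lemma}\label{lem:heavy}
Fix $\lambda>0$, and let $\N=\N(m,\Sigma)$ be $\lambda$-heavy along a sequence $\eps\to0$.
\begin{enumerate}
\item $\E_\N|F|^2\to0$ and $\det\Sigma\ge\eps^{n+2r}/C$.
\item If $m\to x$, then $x\in M$, $\Sigma\to0$ and $\limsup\eps^{-n/2}z_\eps(\N)\le q(x)$.
\item If also $Q_x$ is elliptic, then $\dist(m,M)=O(\eps)$. For $x_\eps\in M$ with $|x_\eps-m|=O(\sqrt\eps)$, the Gaussians $(A_{x_\eps,\eps}^{-1})_\#\N$ stay in a compact family.
\item If $m\to x$ and $a(Q_x)>0$, then for each $T\ge1$ and all small $\eps$,
\[
\N(|F|>T\eps)\ge C^{-1}\exp(-CT^{2-n/d}).
\]
Here $C$ is independent of $T$ and locally uniform in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b=\eps^{-2}\E_\N|F|^2$. By \eqref{eq:z},
\begin{equation}\label{eq:heavy}
\tfrac12b+\E_\N V\le\tfrac12\log\bigl(\eps^{-n-2r}\det\Sigma\bigr)+C.
\end{equation}

(1) The determinant bound follows because $V$ is bounded below. By Assumption~\ref{ass}(1), for $\eps\le\frac12$ the left side of \eqref{eq:heavy} is at least $b/4+\|\Sigma\|^{1/2}/C-C$. Hence $b+\|\Sigma\|^{1/2}=O(\log\frac1\eps)$.

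(2) Obtain $\Sigma'$ from $\Sigma$ by capping its eigenvalues at $1$. Pointwise, $\N(m,\Sigma')\le\max(1,\|\Sigma\|)^{d/2}\N$, so $\E_{\N(m,\Sigma')}|F|^2\to0$. If $\Sigma_\infty$ is a limit point of $\Sigma'$, then $F$ vanishes on $x+\operatorname{range}\Sigma_\infty$. As $M$ contains no line, $\Sigma_\infty=0$ and $x\in M$. Consequently $D\to DF(x)$, $H\to D^2F(x)$ and $\E_\N V\to V(x)$. Now apply \eqref{eq:one} and the continuity of $a$.

(3) By \eqref{eq:algebra} and \eqref{eq:bessel}, $\det\Sigma\le C(\eps^2b)^{r+n/2}$. So \eqref{eq:heavy} forces $b=O(1)$. Let $e_1$ be a top unit eigenvector of $\Sigma$. Ellipticity gives $|De_1|^2+|H(e_1,e_1)|^2\ge1/C$, and then \eqref{eq:bessel} gives $\|\Sigma\|^2\le C\eps^2$. Therefore $|F(m)|\le|\E_\N F|+O(\|\Sigma\|)=O(\eps)$, and $\dist(m,M)=O(\eps)$ because $F$ is a submersion at $x$.

The chart coordinates are $u=U_{x_\eps}^T(\theta-x_\eps)/\sqrt\eps$ and $y=DF(x_\eps)(\theta-x_\eps)/\eps$. The first has bounded second moment. So does the second, since $F(\theta)-\eps y$ is a second-order Taylor remainder. By (1), the covariance of $(u,y)$ has determinant bounded below.

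(4) Let $\Omega=\{|F|>T\eps\}$, fix $t\ge1$, and write $\Sigma=\sum_jf_jf_j^T$ with orthogonal vectors $f_j$. For $\theta\sim\N$, consider the points $\theta$, $\theta+tf_j$ and $\theta+tf_j+tf_k$, with $1\le j\le k\le d$. By Cauchy--Schwarz applied to the likelihood ratio, each lies in $\Omega$ with probability at most $e^{2t^2}\N(\Omega)^{1/2}$.

Suppose that $\N(\Omega)<e^{-4t^2}/C_d$ along a subsequence, with $C_d$ large. By a union bound and Markov's inequality, there is $\theta$ with $|\theta-m|^2\le2\tr\Sigma$ for which none of these points lies in $\Omega$. Define $\hat D$ and $\hat H$ by
\begin{align*}
t\,\hat Df_j&=F(\theta+tf_j)-F(\theta),\\
t^2\hat H(f_j,f_k)&=F(\theta+tf_j+tf_k)-F(\theta+tf_j)-F(\theta+tf_k)+F(\theta).
\end{align*}
Since $\Sigma\to0$, we have $\hat D\to DF(x)$ and $\hat H\to D^2F(x)$. For these maps $\beta_1\le C(T\eps/t)^2$ and $\beta_2\le C(T\eps/t^2)^2$. Then \eqref{eq:algebra} gives $\sqrt{\det\Sigma}\le C(T\eps)^{r+n/2}t^{-d}$, and (1) yields $t^d\le CT^{d-n/2}$. Taking $t=C'T^{1-n/(2d)}$ with $C'$ large gives a contradiction, which proves (4).
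\end{proof}

\begin{lemma}\label{lem:local}
If all means of the mixtures $\rho_\eps$ have norm at least $R$, then $\limsup\J_\eps(\rho_\eps)\le2\mu(|x|\ge R)^{1/2}$. If all their Gaussians are $\lambda$-heavy with means in a closed set $\Omega$, then $\limsup\J_\eps(\rho_\eps)\le\mu(\Omega)$.
\end{lemma}

\begin{proof}
Let $W$ be a closed set and $t=\rho_\eps(W)/|\rho_\eps|$. By \eqref{eq:mass} and the data processing inequality,
\[
\J_\eps(\rho_\eps)\le Z_\eps\,\pi_\eps(W)^t\,t^{-t}(1-t)^{-(1-t)}.
\]
For the first claim take $W=\{|\theta|\ge R\}$, which has $t\ge\frac12$. For the second, split off the terms with $|m_k|\ge R$ by subadditivity and bound them by the first claim. For the other terms take $W$ to be the closed $\delta$-neighborhood of $\Omega$. Then $t\to1$ by Lemma~\ref{lem:heavy}(2). Finally let $\delta\to0$ and $R\to\infty$.
\end{proof}

\section{The Cell Problem}\label{app:cell}
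For any $Q$, call a pair $(c,v)$ \emph{realizable} if there are $L_j\to\infty$ and mixtures $\sigma_j$ with $u$-means in $[0,L_j]^n$, whose weights and $u$-covariances are bounded uniformly in $j$, such that
\[
\limsup\#\sigma_j/L_j^n\le c,\qquad\liminf\J_Q(\sigma_j)/L_j^n\ge v.
\]
Let $\cD_Q$ be the closed convex hull of the realizable pairs. It contains $(0,0)$, and it is stable under increasing $c$ and decreasing $v$.

\begin{lemma}\label{lem:lattice}
For every $Q$, $k\ge1$ and $c>0$, the pair $(c,1-C_kc^{-k})$ is realizable, with $C_k$ uniform over bounded sets of $Q$.
\end{lemma}

\begin{proof}
Fix an integer $N>n$ and a small $\tau>0$. Let $\eta\sim\N(0,I_n)$ and $X=\frac\tau2Q(\eta,\eta)$. Let $y_j$ be the nodes of the tensor Gauss--Hermite rule on $\R^r$ with $N+1$ nodes per axis, and let $Y$ equal $y_j$ with probability $\omega_j$, independently of $\eta$. The moments of $Y+X$ of degree at most $N$ depend linearly on $\omega$ and continuously on $\tau$. At $\tau=0$ this linear map is onto, and the positive Gauss--Hermite weights give the moments of $\N(0,I_r)$. So for small $\tau$ some positive $\omega$ matches these moments too.

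Put $\sigma_0=\tau^{2n}\sum_j\omega_j\,\N(0,\tau^2I_n)\otimes\N(\tau y_j,(1-\tau^2)I_r)$ and $\sigma=\sum_{s\in\tau^2\Z^n}(T_s)_\#\sigma_0$. Use the coordinates $u$ and $\zeta=y+\frac12Q(u,u)$, in which $g_Q=\phi(\zeta)$. Then
\[
\sigma(u,\cdot)=\tau^n\sum_{\eta\in u/\tau+\tau\Z^n}\Gamma(\eta),\qquad
\Gamma(\eta)=\N(\eta;0,I_n)\sum_j\omega_j\,\N\bigl(\tau y_j+\tfrac{\tau^2}2Q(\eta,\eta),(1-\tau^2)I_r\bigr).
\]
Uniformly in $\tau$, $\Gamma$ is a Schwartz function of $\eta$ with values in $\mathcal B=L^1((1+|\zeta|^2)\dd\zeta)$. By Poisson summation, $\|\sigma(u,\cdot)-\int\Gamma\,\dd\eta\|_{\mathcal B}=O(\tau^N)$. The integral is the density of $\sqrt{1-\tau^2}\,\xi+\tau(Y+X)$, while $\phi$ is the density of $\sqrt{1-\tau^2}\,\xi+\tau\xi'$, with independent standard Gaussians $\xi,\xi'$. Taylor expansion of translations in $\mathcal B$ and the matching moments show that these densities differ by $O(\tau^{N+1})$.

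Now $\sigma\le C$, so $\log(\sigma/\phi)\le C(1+|\zeta|^2)$. Since $t\log t-t+1\le|t-1|(1+\log_+t)$, we get
\[
\int\sigma\Bigl(1-\log\frac\sigma\phi\Bigr)\dd\zeta\ge1-C\tau^N\qquad\text{for every }u.
\]
Let $\sigma_L\le\sigma$ keep the terms with $s\in[0,L]^n$. By periodicity,
\[
\J_Q(\sigma_L)\ge\int\sigma_L\Bigl(1-\log\frac\sigma{g_Q}\Bigr)\ge(1-C\tau^N-o(1))L^n\qquad(L\to\infty).
\]
The density of terms is $c=(N+1)^r\tau^{-2n}$. Taking $N=2nk$ proves the claim for large $c$. For bounded $c$, use the empty mixture and enlarge $C_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
\textbf{Step 1. Finiteness.} For a Gaussian with zero $u$-mean, $-\log z_Q$ equals a constant plus
\[
\tfrac12\bigl|m_y+\tfrac12\tr(Q\Sigma_{uu})\bigr|^2+\tfrac12\tr\Sigma_{yy}+\tfrac14\sum_i\tr(Q^i\Sigma_{uu}Q^i\Sigma_{uu})-\tfrac12\log\det\Sigma.
\]
By ellipticity, its sublevel sets are compact families. So a pruned mixture $\sigma$ has weights at most $e/a(Q)$ and $u$-covariances in a compact set of positive definite matrices.

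Let $B^t$ be the $t$-neighborhood of $B$. On $\{u\in B^t\}$, the integrand of $\J_Q(\sigma)$ is at most $g_Q$. Elsewhere it is at most $\sum_k2\sqrt{w_k\N_kg_Q}$. By Cauchy--Schwarz, $\int\sqrt{\N_kg_Q}\,\dd y$ is at most the square root of the $u$-marginal of $\N_k$. Hence there is $t$, locally bounded in $(Q,\lambda)$, such that every pruned $\sigma$ with $u$-means in $B$ satisfies
\begin{equation}\label{eq:finite}
\J_Q(\sigma)\le|B^t|+\tfrac\lambda2\#\sigma.
\end{equation}
In particular, $0\le\cP_Q(\lambda,B)\le|B^t|$.

\textbf{Step 2. The limit.} Let $\sigma$ have $u$-means in a convex body $B'$, and let $\sigma_s$ consist of its terms with $u$-mean in $s+B$. Then $\sigma=|B|^{-1}\int\sigma_s\,\dd s$ and $\#\sigma=|B|^{-1}\int\#\sigma_s\,\dd s$. By \eqref{eq:average} and invariance under $T_s$,
\[
\cP_Q(\lambda,B')\le|B'-B|\;\cP_Q(\lambda,B)/|B|.
\]
Replacing $B'$ by $LB'$ shows that $\cP_Q(\lambda,LB')/|LB'|\to\inf_B\cP_Q(\lambda,B)/|B|$. This proves (1). As a limit of suprema of continuous functions, $P_Q(\lambda)$ is Borel in $(Q,\lambda)$. It is convex and nonincreasing in $\lambda$, so
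\begin{equation}\label{eq:dual}
P_Q(\lambda)=\max_{c\ge0}\bigl(\psi_Q(c)-\lambda c\bigr).
\end{equation}

\textbf{Step 3. Realizability.} Every realizable pair has $v-\lambda c\le P_Q(\lambda)$. Conversely, by \eqref{eq:finite}, pruned near-maximizers in $[0,L]^n$ have $O(L^n)$ terms. A subsequence of them realizes a pair with equality. Thus $P_Q(\lambda)=\max_{\cD_Q}(v-\lambda c)$ for all $\lambda>0$, and convex duality gives
\begin{equation}\label{eq:D}
\cD_Q=\{(c,v):c\ge0,\ v\le\psi_Q(c)\}.
\end{equation}
Lemma~\ref{lem:lattice} now gives the lower bound in (2), and $P_Q\le1$ gives the upper bound.

\textbf{Step 4. The slope at zero and scaling.} If $\lambda\ge1/a(Q)$, no term survives pruning, by \eqref{eq:modelone}, so $P_Q(\lambda)=0$. If $\lambda<1/a(Q)$, choose $\N$ with $z=z_Q(\N)>\lambda$, and place copies $z\,(T_s)_\#\N$ at the points of a sparse lattice. By \eqref{eq:overlap} for the $u$-marginals, $P_Q(\lambda)>0$. With \eqref{eq:dual}, this gives $\psi_Q(0)=0$ and $\psi_Q'(0)=1/a(Q)$.

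The substitution $u\mapsto Gu$ gives $\psi_{Q\circ G}(c)=\psi_Q(c/|\det G|)$, and orthogonal maps of $y$ leave $\psi_Q$ unchanged. If $n=1$ or $r=1$, these operations act transitively on elliptic $Q$. This proves (3).
\end{proof}

\section{Proofs of the Limit Laws}\label{app:laws}

\subsection{Transfer between the cell and the ridge}
\begin{lemma}\label{lem:build}
Let $c,v\ge0$ be bounded Borel functions on $M$ with compact support, such that $(c(x),v(x))\in\cD_{Q_x}$ for all $x$. For every $\delta>0$ there are mixtures $\rho_\eps$ with
\[
\limsup\eps^{n/2}\#\rho_\eps\le\int c\,\dd x+\delta,\qquad\liminf\J_\eps(\rho_\eps)\ge\int v\,\dd\mu-\delta.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. One patch.} Fix $x\in M$ and a pair $(c,v)$ realizable for $Q_x$. We claim that each open $O\subset M$ in a small enough neighborhood of $x$ carries mixtures with
\begin{equation}\label{eq:patch}
\limsup\eps^{n/2}\#\rho_\eps\le(c+\delta)|O|,\qquad\liminf\J_\eps(\rho_\eps)\ge(p(x)v-\delta)|O|.
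\end{equation}
Their weights will be $O(\eps^{n/2})$, their covariances $O(\eps)$, and their means within $o(1)$ of a compact subset of $O$.

Take $\sigma=\sigma_j$ from the definition of realizability, with $L=L_j$ large. Parametrize $M$ near $x$ by $X(s)$, where $U_x^T(X(s)-x)=s$. Choose a finite union of closed cubes in the parameter space whose image fills nearly all of $O$. Transplant $\sigma$ to $X(s)$ for every $s$ in this union that belongs to $(L+\sqrt L)\sqrt\eps\,\Z^n$.

Choose the neighborhood so small that $\|U_x^TU_{X(s)}-I\|\le1/(4\sqrt{nL})$. Then, for small $\eps$, means from copies at lattice offset $i\ne0$ are at least $|i|_\infty\sqrt{L\eps}/3$ apart. The covariances are at most $C\eps$ and the weights at most $C\eps^{n/2}$, with $C$ independent of $L$. So the loss in \eqref{eq:overlap} is at most $C\eps^{n/2}L^{2n}e^{-L/C}$ per copy. By \eqref{eq:transplant}, each copy contributes $\eps^{n/2}(p(X(s))\J_{Q_{X(s)}}(\sigma)+o(1))$, and the main term is continuous in $s$. The number of copies is $|O|L^{-n}\eps^{-n/2}$, up to a factor that can be made arbitrarily close to $1$. Choosing first $L$ and then the neighborhood proves \eqref{eq:patch}.

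\textbf{Step 2. Gluing.} For such mixtures on finitely many disjoint open sets, the loss in \eqref{eq:overlap} is exponentially small in $1/\eps$. Cutting $O$ into pieces of prescribed areas therefore extends \eqref{eq:patch} to convex combinations of realizable pairs, and hence to all of $\cD_{Q_x}$.

Almost every $x$ is a Lebesgue point of $c$ and $pv$. On all small balls about such a point, \eqref{eq:patch} holds, and the averages of $c$ and $pv$ are within $\delta$ of their values at $x$. By Vitali's theorem, finitely many disjoint such balls, lying in a fixed compact set, cover the supports up to area $\delta$. Adding their mixtures proves the lemma with $C\delta$ in place of $\delta$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let the ridge be elliptic. Let $h$ and $\lambda$ be bounded continuous functions on $\R^d$ with $\inf\lambda>0$. Then
\[
\limsup_{\eps\to0}\,\sup_\rho\Bigl\{\J_\eps(\rho)+\int h\rho-\eps^{n/2}\sum_k\lambda(m_k)\Bigr\}\le\int_Me^hP_x\Bigl(\frac{\lambda e^{-h}}p\Bigr)\dd\mu.
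\]
\end{lemma}

\begin{proof}
We have $\J_g(\rho)+\int h\rho=\J_{ge^h}(\rho)$ and $\J_{tg}(t\rho)=t\J_g(\rho)$. Replacing $V$ by $V-h$ and renormalizing, we may thus assume $h=0$. Prune $\rho$, so that its Gaussians are $(\inf\lambda)$-heavy. By Lemma~\ref{lem:local}, discarding the terms with $|m_k|\ge R$ costs at most $2\mu(|x|\ge R)^{1/2}+o(1)$. By Lemma~\ref{lem:heavy}, the remaining terms have $\dist(m_k,M)=O(\eps)$ and $w_k=O(\eps^{n/2})$.

Fix $t\in(0,1)$ and let $B\subset\R^n$ be the centered ball of radius $L$. The cap $\{x\in M:|x-m_k|\le L\sqrt\eps\}$ has area $s_k=(1+o(1))|B|\eps^{n/2}$, uniformly in $k$. Put $s=\min_ks_k$ and
\[
\rho_x=\sum_{k:\,|x-m_k|\le L\sqrt\eps}\frac s{s_k}\,w_k\N_k,\qquad\text{so that}\quad\rho_x\le\rho,\quad\rho=\frac1s\int_M\rho_x\,\dd x.
\]
Each $\rho_x$ is the transplant to $x$ of a mixture with bounded weights and $u$-means in $B$. Its Gaussians lie in a compact family, by Lemma~\ref{lem:heavy}(3). So \eqref{eq:transplant} gives, uniformly in $x$,
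\[
\J_\eps(\rho_x)\le\eps^{n/2}\Bigl(p(x)\,\cP_{Q_x}\bigl(t\lambda(x)/p(x),B\bigr)+\bigl(t\lambda(x)+o(1)\bigr)\#\rho_x\Bigr).
\]
Integrate this using \eqref{eq:average}. The last term contributes $(t+o(1))\eps^{n/2}\sum_k\lambda(m_k)$, which the price absorbs. The upper limit in the lemma is therefore at most
\[
\int_{M\cap\{|x|\le R+1\}}\frac{\cP_{Q_x}(t\lambda/p,B)}{|B|}\,\dd\mu+2\mu(|x|\ge R)^{1/2}.
\]
Let $L\to\infty$, using \eqref{eq:finite} for dominated convergence. Then let $t\to1$ and $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistent}}
\textbf{Step 1. Sufficiency.} Choose a compact $M_0\subset M$ with $\mu(M_0)\ge1-\delta$. By Lemma~\ref{lem:lattice}, a single constant $c$ has $(c,1-\delta)\in\cD_{Q_x}$ for all $x\in M_0$. Lemma~\ref{lem:build} gives mixtures with $O(\eps^{-n/2})$ terms and $\liminf\J_\eps\ge1-3\delta$. Now use \eqref{eq:sup}.

\textbf{Step 2. Necessity.} Suppose that along a sequence $|\rho_\eps|=1$, $\#\rho_\eps\le\kappa\eps^{-n/2}$ and $\KL[\rho_\eps\Vert\pi_\eps]\to0$. Then $\J_\eps(\rho_\eps)\to1$. Choose an open ball $O\subset\R^d$ centered on $M$ with $a(Q_x)>0$ on $\overline O\cap M$, and put $\lambda=\mu(O)/(2\kappa)$.

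The terms that are not $\lambda$-heavy contribute at most $\lambda\kappa=\mu(O)/2$ to $\J_\eps$. The heavy terms with means outside $O$ contribute at most $1-\mu(O)+o(1)$, by Lemma~\ref{lem:local}. So the remaining terms form a mixture $\rho'$ with $\J_\eps(\rho')\ge\mu(O)/2-o(1)$. By \eqref{eq:mass}, $|\rho'|\ge\mu(O)^2/16-o(1)$. Lemma~\ref{lem:heavy}(4) now gives
\[
\liminf\rho_\eps(|F|>T\eps)\ge C^{-1}\exp(-CT^{2-n/d})\qquad\text{for all }T\ge1.
\]
By Pinsker's inequality, the left side equals $\int_{|\zeta|>T}\phi$. This is impossible for large $T$. \qed

\subsection{Proof of Theorem~\ref{thm:water}}
\textbf{Step 1. The value.} Take $c$ admissible in \eqref{eq:Psi}. Truncate it to a bounded function with compact support and multiply it by a factor slightly below $1$. This changes the objective arbitrarily little. By \eqref{eq:D}, Lemma~\ref{lem:build} applies with $v=\psi_x(c)$, and it gives $\liminf e^{-\cE_\eps(K_\eps)}\ge\Psi(\kappa)>0$. By Theorem~\ref{thm:consistent}, $\Psi(\kappa)<1$. The function $\Psi$ is concave and tends to $1$ at infinity, by Lemma~\ref{lem:cell}(2). So every supergradient $\lambda$ at $\kappa$ is positive.

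The maximizers of $p(x)\psi_x(c)-\lambda c$ form an interval $[c_-(x),c_+(x)]$. Its endpoints are the negatives of the one-sided derivatives of $P_x$ at $\lambda/p(x)$. They are Borel, and they are integrable because $c_+\le p/\lambda$. Pointwise maximization and \eqref{eq:dual} give
\begin{equation}\label{eq:Pi}
\Psi(\kappa)-\lambda\kappa=\sup_{\kappa'\ge0}\bigl(\Psi(\kappa')-\lambda\kappa'\bigr)=\int_MP_x(\lambda/p)\,\dd\mu=:\Pi.
\end{equation}
Lemma~\ref{lem:upper}, with $h=0$ and constant price $\lambda$, yields $\limsup e^{-\cE_\eps(K_\eps)}\le\Pi+\lambda\kappa=\Psi(\kappa)$. This proves (1).

\textbf{Step 2. The means.} Let $\hat\rho_\eps=z_\eps(\rho_\eps)\rho_\eps$ and $\gamma_\eps=\eps^{n/2}\sum_k\delta_{m_k}$. Then $\J_\eps(\hat\rho_\eps)=|\hat\rho_\eps|\to\Psi(\kappa)$. Lemma~\ref{lem:upper} and \eqref{eq:Pi} force the mass $|\gamma_\eps|$ to converge to $\kappa$, so $\J_\eps(\hat\rho_\eps)-\lambda|\gamma_\eps|\to\Pi$.

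Let $f\ge0$ be bounded and continuous. For small real $t$, Lemma~\ref{lem:upper} with price $\lambda+tf$ gives
\[
\limsup\Bigl(-t\int f\,\dd\gamma_\eps\Bigr)\le\int_M\Bigl[P_x\Bigl(\frac{\lambda+tf}p\Bigr)-P_x\Bigl(\frac\lambda p\Bigr)\Bigr]\dd\mu.
\]
The integrand is $O(|t|)$ uniformly in $x$, since the slopes of $P_x$ at $s$ lie in $[-1/s,0]$. Dividing by $|t|$ and letting $t\to0$ from each side, we obtain
\[
\int fc_-\,\dd x\le\liminf\int f\,\dd\gamma_\eps\le\limsup\int f\,\dd\gamma_\eps\le\int fc_+\,\dd x.
\]
Hence $\gamma_\eps$ is tight, and each limit point is $c\,\dd x$ with $c_-\le c\le c_+$ and $\int c\,\dd x=\kappa$. By \eqref{eq:Pi}, $c$ attains \eqref{eq:Psi}.

\textbf{Step 3. The mixtures.} Pass to a subsequence with $\gamma_\eps\to c\,\dd x$. Apply Lemma~\ref{lem:upper} with $h=tf$ and price $\lambda e^{tf}$. After subtracting $\Pi$, this gives
\[
\limsup\,t\int f\hat\rho_\eps\le\int_M(e^{tf}-1)\bigl(pP_x(\lambda/p)+\lambda c\bigr)\dd x=\int_M(e^{tf}-1)\,\psi_x(c)\,\dd\mu.
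\]
Dividing by $|t|$ and letting $t\to0$ from each side shows that $\hat\rho_\eps\to\psi_x(c)\mu$. This proves (2).

Finally, $\psi_x'(0)=1/a(Q_x)$. So $c=0$ is the only maximizer of $p\psi_x(c)-\lambda c$ when $q<\lambda$, and it is not a maximizer when $q>\lambda$. This proves (3). \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}
\textbf{Step 1. The value.} A Gaussian gives mass at least $\frac12$ to $\{|\theta|\ge|m|\}$. On a confining ridge, Lemma~\ref{lem:heavy}(1) therefore shows that heavy Gaussians have bounded means. By Lemma~\ref{lem:heavy}(2), $\limsup\eps^{-n/2}\sup_\N z_\eps(\N)\le q_\star$. Subadditivity and \eqref{eq:mass} give $\limsup e^{-\cE_\eps(K_\eps)}/(K_\eps\eps^{n/2})\le q_\star$.

For the reverse bound, fix $x\in M$ and a Gaussian $\N$, and put $\sigma=z_{Q_x}(\N)\N$. Choose $L_\eps\to\infty$ with $K_\eps L_\eps^n\eps^{n/2}\to0$. In a chart at $x$, take the $K_\eps$ points of $L_\eps\sqrt\eps\,\Z^n$ nearest to $x$. They lie within $o(1)$ of $x$. Transplant $\sigma$ to each of them. By \eqref{eq:transplant} and \eqref{eq:overlap}, the sum of the copies has
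\[
\J_\eps\ge K_\eps\eps^{n/2}\bigl(p(x)z_{Q_x}(\N)-o(1)\bigr).
\]
By \eqref{eq:modelone}, the supremum of $p(x)z_{Q_x}(\N)$ over $x$ and $\N$ is $q_\star$. This proves the asymptotic formula.

\textbf{Step 2. Collapse.} Fix $q'\in(0,q_\star)$ and put $z=z_\eps(\rho_\eps)$. Let $t$ be the total weight of the $q'$-heavy terms of $\rho_\eps$. We show that $t\to1$.

If $q_\star<\infty$, use $\log z\le\sum_kw_k\log z_\eps(\N_k)+\log K_\eps$, which follows from $\rho_\eps\ge w_k\N_k$. With Step 1 it gives $\log q_\star\le t\log q_\star+(1-t)\log q'+o(1)$, so $t\to1$.

If $q_\star=\infty$, the other terms contribute at most $q'K_\eps\eps^{n/2}=o(z)$ to $\J_\eps(z\rho_\eps)=z$. The normalized heavy part has $z_\eps\le(1+o(1))z$, by asymptotic optimality. So \eqref{eq:mass} gives $1\le t(1-\log t)+o(1)$, and again $t\to1$.

By Lemma~\ref{lem:heavy}(2), the heavy Gaussians shrink uniformly to points of $\{q\ge q'\}$. Since $q'<q_\star$ is arbitrary, the theorem follows. \qed

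\subsection{Proof of Corollary~\ref{cor:equi}}
For $s\in(0,1)$, let $\gamma(s)>0$ be the largest maximizer of $\psi(b)-sb$. It is nonincreasing in $s$. By Lemma~\ref{lem:cell}(2), for every $k$,
\[
s\gamma(s)\le\inf_{b>0}\bigl(1-\psi(b)+sb\bigr)=O(s^{k/(k+1)}).
\]
So $G(t)=\log\gamma(e^{-t})$ is nondecreasing and $G(t)=o(t)$ as $t\to\infty$.

Fix $\ell>\max_M|\log q|$ and put $t=\log(1/\lambda)$. By Theorem~\ref{thm:water}(3), $c(x)/a(Q_x)$ maximizes $\psi(b)-(\lambda/q(x))b$. For $t>\ell$, its logarithm therefore lies in $[G(t-\ell),G(t+\ell)]$ almost everywhere. The length of this interval has Ces\`aro mean zero, because $G(t)=o(t)$. Hence it tends to zero along a set of density one. As $\int c\,\dd x=\kappa$, the claim follows. \qed

\end{document}
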